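# Subtraction-Free Inference for Multiplicative Models and the Length of Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper relates the price of avoiding subtraction in exact inference to the length of propositional proofs. Inference over binary variables is modeled by circuits that are correct for all soft evidence, and circuits that subtract are charged for their size, degree and magnitudes. Up to an additive term $2^{-k}$ in the weights, and with overhead polynomial in $k$, a model has a small circuit of sums, products and quotients if and only if it has a small circuit with subtraction and a short certificate of nonnegativity. Subtraction can be removed exactly, with polynomial overhead, from all models whose weights are at least inverse-exponential if and only if the associated proof system, which simulates Extended Frege, is polynomially bounded. Multiplicative models with two mutually exclusive read-once elements are complete for this question. They have linear-size circuits with subtraction, but need superpolynomial size without it unless $\mathrm{coNP}\subseteq\exists\mathbb R/\mathrm{poly}$. The paper ends with a class of models for which short certificates exist.

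## 1 Introduction

Most algorithms for exact inference only add and multiply nonnegative numbers. Some use one more operation. The Quickscore algorithm of Heckerman (1989) [8] subtracts. The elimination procedure of Wexler & Meek (2008) [18] for multiplicative models divides, in order to write each marginal again as a product, and never subtracts. Wexler & Meek suggest measuring the complexity of a model by the best representation available for it. A basic question behind this suggestion is whether a procedure that stays within the positive numbers, with any representation at all, can compete with one that subtracts.

Without division the answer is negative, by Valiant (1980) [17] and Jerrum & Snir (1982) [13]. Division, however, can save an exponential factor, as shown by Fomin, Grigoriev & Koshevoy (2016) [6] for spanning trees and by Sharir & Shashua (2018) [14] for sum-product networks. Fomin et al. also give a polynomial for which subtraction is exponentially useful even in the presence of division. It has coefficients of both signs, so it does not describe a distribution, and they ask for a natural example. Hrubeš & Yehudayoff (2021) [11] prove lower bounds with division for formulas. To our knowledge, no general criterion for removing subtraction from circuits has been published.

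In this paper we give such a criterion for distributions over binary variables. A subtraction-free circuit proves that its output is nonnegative. We show that, up to an exponentially small additive term and for circuits of polynomial degree and bit length, the need for a proof is the only obstacle. Moreover, the proof need only treat complete instances of the variables. The closest earlier result is by Hrubeš (2020) [10]: a low-degree polynomial with a small general circuit has a small circuit of sums and products once a large multiple of a fixed positive polynomial is added to it. Our criterion adds instead a polynomial that vanishes on every complete instance.

It follows that removing subtraction from all sufficiently positive models is equivalent to the polynomial boundedness of a propositional proof system. Assuming $\mathrm{coNP}\not\subseteq\exists\mathbb R/\mathrm{poly}$, we obtain a superpolynomial gap for multiplicative models with two elements. An unconditional proof of this gap would give superpolynomial lower bounds for Extended Frege.

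Two known ideas are used in the construction. Binary arithmetic inside algebraic proofs comes from Alekseev et al. (2020) [1]. Running shifted copies of an unreliable digit extraction comes from Daskalakis et al. (2009) [5]. Here the circuit must also prove that one of the copies is reliable.

## 2 Models and circuits

Let $X_1,\dots,X_n$ be binary variables. A multiplicative model [18] consists of a structure $S$, whose elements are propositional formulas, and a parameter $\gamma_s$ for each $s\in S$. We take $\gamma_s\ge0$. The weight $w(x)$ of an instance $x$ is the product of $\gamma_s$ over the elements that $x$ satisfies.

**Definition 1 (Evidence polynomial)** *The evidence polynomial of a weight function $w$ is*
$$F(p)=\sum_{x\in\{0,1\}^n}w(x)\prod_i p_i^{x_i}(1-p_i)^{1-x_i}.$$

This is the network polynomial of Darwiche (2003) [4] with normalized evidence. An observed variable has $p_i\in\{0,1\}$, an unobserved one has $p_i=1/2$, and other values express soft evidence. The polynomial is multi-affine, that is, affine in each $p_i$. We call $[0,1]^n$ the cube.

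**Definition 2 (Positive circuit)** *A positive circuit starts from $p_i$, $1-p_i$ and nonnegative real constants, and has binary gates $+,\times,\div$, with no division by the zero function. It computes $F$ if its output equals $F$ as a rational function. It is monotone if it has no division, and regular if no divisor vanishes on the cube. Its size is its number of gates.*

Every gate is either identically zero or positive in the interior of the cube. The substitution $p_i=\lambda_{i1}/(\lambda_{i0}+\lambda_{i1})$ shows that, up to $O(n)$ gates, we are measuring the subtraction-free complexity [6] of $\sum_x w(x)\prod_i\lambda_{ix_i}$, with real constants allowed.

**Definition 3 (Signed circuit)** *A signed circuit has real constants and binary gates $+,-,\times$. The majorant of a node is its value after replacing each $-$ by $+$, each variable by $2$, and each constant $c$ by $\max(2,|c|)$. The circuit has cost $m$ if it has at most $m$ variables and $m$ gates, and all majorants are at most $2^m$.*

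The formal degree, with constants counted as variables, is then at most $m$. Conversely, a circuit of polynomial size and formal degree with constants of magnitude $2^{\mathrm{poly}}$ has polynomial cost. Throughout, poly denotes a universal polynomial bound.

**Example 1** *Let $s_1,s_2$ be read-once formulas that no instance satisfies together, and set $\gamma_{s_1}=\gamma_{s_2}=1/3$. We call this a two-context model. Its weights are $1$ and $1/3$, and*
$$F=1-\tfrac23(\tilde s_1+\tilde s_2),\tag{1}$$
*where $\tilde s$ is the multi-affine extension of $s$. For a read-once formula, $\tilde s$ is obtained by replacing conjunction by multiplication and negation by subtraction from one. Hence $F$ has a signed circuit of cost $O(n)$.*

### 2.1 Certificates

We write $\nu(a)=a(1-a)$ and $E=E(p)=\sum_i\nu(p_i)$.

**Definition 4 (Certificate)** *A certificate of size $t$ for a polynomial $F$ is a monotone circuit with at most $t$ gates that computes $F+CE$, for some constant $0\le C\le 2^{2^t}$.*

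Since $E$ vanishes on $\{0,1\}^n$, a certificate shows that $F\ge0$ there. For a clause $c$, let $f_c$ be the product of $1-p_i$ over its positive literals and of $p_i$ over its negative literals. For a CNF formula $\varphi$, let $v_\varphi=\sum_c f_c$.

**Definition 5 (Refutation)** *A refutation of size $t$ of $\varphi$ is a monotone circuit with at most $t$ gates that computes $C(v_\varphi+E)-1$, for some $0\le C\le2^{2^t}$.*

This polynomial equals $-1$ at a satisfying instance, so only unsatisfiable formulas have refutations. These are Sherali–Adams refutations [15] written as circuits. They are also proofs in the cone proof system [1] that use no squares.

### 2.2 Computed inequalities

While building a positive circuit, we write $f\preceq g$ to state that some gate computes $g-f$. We write $|f|\preceq g$ if both $g+f$ and $g-f$ are computed. A *soft bit* is a function $a$ with $0\preceq a\preceq1$.

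Each of the following rules takes $O(1)$ new gates. Relations can be added, chained, and multiplied or divided by a computed function. True inequalities between constants are available. From $|f|\preceq g$ and $|f'|\preceq g'$ we get $|ff'|\preceq gg'$, because
$$2(gg'\pm ff')=(g+f)(g'\pm f')+(g-f)(g'\mp f').$$
If $f,g\succeq0$, one of them is a positive constant, and $f^2\preceq g^2$, then $f\preceq g$ follows on dividing by $f+g$. Thus a derivation with polynomially many steps is a circuit of polynomial size. The rest of this section uses no division.

**Lemma 1** *Evaluate a signed circuit at soft bits. With $O(1)$ gates per node, every node $f$ satisfies $|f|\preceq M_f$, where $M_f$ is its majorant. Suppose the cost is $m$, and take a second evaluation at soft bits in which constants may be changed without increasing their absolute values. If corresponding leaves satisfy $|a-a'|\preceq\eta$, then the outputs satisfy $|f-f'|\preceq4^m\eta$, with $O(m)$ gates.*

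*Proof.* The first claim follows from the rules. For the second, induction gives $|f-f'|\preceq2^jM_f\eta$ at the $j$th gate, using $fg-f'g'=(f-f')g+f'(g-g')$ at products. ∎

#### 2.2.1 Boolean circuits

Our Boolean gates have at most three inputs. The *soft evaluation* of a Boolean circuit replaces every gate by its multi-affine extension.

**Lemma 2** *Evaluate a Boolean circuit with $g$ gates softly at a vector $b$ of soft bits. With $O(1)$ operations per wire, every wire $z$ is a soft bit, and a gate with inputs $a_j$ and output $z$ satisfies $\nu(z)\preceq\sum_j\nu(a_j)$. In particular $\nu(z)\preceq3^gE(b)$.*

*Proof.* For a gate $\phi$ and a Boolean input pattern $u$, put $P_u=\prod_ja_j^{u_j}(1-a_j)^{1-u_j}$. Both $z$ and $1-z$ are sums of such terms. With $d$ the Hamming distance,
$$2\nu(z)=\sum_{\phi(u)\ne\phi(u')}P_uP_{u'}\preceq\sum_{u,u'}d(u,u')P_uP_{u'}=2\sum_j\nu(a_j).\qquad∎$$

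The *defining clauses* of a gate are the clauses "the inputs differ from $u$, or $z=\phi(u)$", one for each $u$. The first equality above shows that, under soft evaluation,
$$\sum_{c\text{ defining }z}f_c=2\nu(z).\tag{2}$$

#### 2.2.2 Binary arithmetic

A *numeral* is an expression $\sum_{j=-N}^{\ell-1}2^ja_j$ whose digits $a_j$ are soft bits. The identity
$$a+b+c=\mathrm{XOR}(a,b,c)+2\,\mathrm{MAJ}(a,b,c)$$
holds for the multi-affine extensions, since both sides are multi-affine and agree on Boolean inputs. Also $\mathrm{AND}(a,b)=ab$. So the school circuits for addition and multiplication, evaluated softly with all carries kept, return exactly the sum and the product of two numerals.

**Lemma 3** *Let $D=A-B$, where $A,B$ are numerals with positions $-N,\dots,\ell-1$. A Boolean circuit of size $O(N+\ell)$ on their digits has a soft output $\sigma$, called the sign of $D$, such that*
$$D\succeq-2^\ell\sigma,\qquad(1-\sigma)D\succeq-2^\ell\nu(\sigma),\qquad\sigma(D+2^{-N})\preceq2^\ell\nu(\sigma).\tag{3}$$
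*Moreover $\nu(\sigma)\preceq\sum_a\nu(a)$, summed over the digits of $A$ and $B$. On Boolean digits, $\sigma=1$ exactly when $D<0$.*

*Proof.* Add $A$ and the digitwise complement of $B$, with initial carry one. Let $R$ be the numeral of sum digits, and $1-\sigma$ the last carry. The total is $D+2^\ell$, so $D=R-2^\ell\sigma$ with $0\preceq R\preceq2^\ell-2^{-N}$. This gives Eq. 3 and the last claim. The bound on $\nu(\sigma)$ follows from Lemma 2 along the carries. ∎

For a polynomial $F$ with a signed circuit of cost $m$, let $\hat F$ be obtained by truncating the constants toward zero at $L$ binary places. Suppose the inputs are numerals with positions in $[-L,0]$. Represent every node as a difference of two numerals, using
$$(A-B)(A'-B')=(AA'+BB')-(AB'+BA').$$
By induction, if the $j$th gate has formal degree $d$, its positions have absolute value at most $d(m+L+1+j)$. Since $d,j\le m$, Lemma 3 applies to $\hat F$, with $\ell$ and the size of the whole Boolean circuit bounded by $\mathrm{poly}(m,L)$.

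## 3 Inference without subtraction

We first state the results and give the procedure that removes subtraction. We then prove its correctness and show that its requirements are necessary.

**Theorem 1** *Let $F$ be a multi-affine polynomial in $n$ variables, and let $k\ge1$.*

*(a) If $F$ has a signed circuit of cost $m$ and a certificate of size $t$, then $F+2^{-k}$ has a regular positive circuit of size $\mathrm{poly}(m,t,k)$.*

*(b) If $F$ has a positive circuit of size $t$ and $F\le2^k$ on the cube, then $F$ has a signed circuit of cost $\mathrm{poly}(n,t,k)$, and $F+2^{-k}$ has a certificate of size $\mathrm{poly}(n,t,k)$.*

Consider a family of models with weights at most $2^{\mathrm{poly}(n)}$, and apply the theorem to $F+2^{-k-1}$ with precision $k+1$. The polynomials $F+2^{-k}$ have positive circuits of size $\mathrm{poly}(n,k)$ for all $k$ exactly when they have certificates of such size and $F$ has polynomial cost. The next result has no additive term.

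**Theorem 2** *The following are equivalent.*

*(i) Every polynomial $F$ that has a signed circuit of cost $m$ and satisfies $F\ge2^{-m}$ on the cube has a positive circuit of size $\mathrm{poly}(m)$.*

*(ii) The evidence polynomial of every two-context model has a positive circuit of size $\mathrm{poly}(n)$.*

*(iii) Every unsatisfiable CNF formula has a refutation of polynomial size.*

Here $\exists\mathbb R/\mathrm{poly}$ denotes the class of problems that reduce, with polynomial advice, to the existential theory of the reals.

**Corollary 1** *These statements are false unless $\mathrm{coNP}\subseteq\exists\mathbb R/\mathrm{poly}$. With constants restricted to rationals of polynomial bit length, (ii) is false unless the polynomial hierarchy collapses. On the other hand, if the statements of Theorem 2 are false, then Extended Frege is not polynomially bounded.*

The main step passes from a grid to the whole cube. Let $b=(b_{ij})$ be $nL$ new variables, and put $\hat p_i=\sum_{j=1}^L2^{-j}b_{ij}$. Each $\hat p_i$ is a soft bit.

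**Proposition 1** *Let $F$ be any polynomial with a signed circuit of cost $m$. Suppose that $F(\hat p)+CE(b)$, with $C\ge2$, has a regular positive circuit of size $t$ in the variables $b$. Then $F+4^{m+1}2^{-L}$ has a regular positive circuit of size $\mathrm{poly}(m,L,t,\log C)$.*

The circuit is given by Algorithm 1. The integer $h$ in Algorithm 2 is chosen in the proof.

---

**Algorithm 1**: Removing subtraction

**Input**: The evidence $p$, and the circuits in Proposition 1.
**Output**: $F(p)+2\varepsilon$, where $\varepsilon=4^m2^{1-L}$.

1. $K\leftarrow4n+1$;
2. **for** $\kappa=1$ **to** $K$ **do**
3. $\quad$ for each $i$, $\;(b^\kappa_{i1},\dots,b^\kappa_{iL})\leftarrow\mathrm{Digits}\big((1-2^{-L})p_i+2^{-L}\tfrac{\kappa}{K+1}\big)$;
4. $\quad E_\kappa\leftarrow E(b^\kappa)$;
5. $\quad G_\kappa\leftarrow F(p)+\varepsilon+CE_\kappa$;
6. $H\leftarrow\sum_\kappa1/E_\kappa$;
7. $J\leftarrow\varepsilon H-CK$;
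8. **return** $\big(J+\sum_\kappa G_\kappa/E_\kappa\big)/H$;

---

**Algorithm 2**: $\mathrm{Digits}(z_0)$

**Input**: A soft bit $z_0$ with $0<z_0<1$ on the cube.
**Output**: Soft bits $b_1,\dots,b_L$.

1. **for** $j=1$ **to** $L$ **do**
2. $\quad(u,v)\leftarrow(z_{j-1},1-z_{j-1})$;
3. $\quad$ **repeat** $2h$ times: $(u,v)\leftarrow\big(\tfrac{u^2}{u+v},\tfrac{v^2}{u+v}\big)$;
4. $\quad b_j\leftarrow u/(u+v)$;
5. $\quad z_j\leftarrow2z_{j-1}-b_j$;

---

### 3.1 Correctness of the procedure

The value returned by Algorithm 1 is identically $F+2\varepsilon$. We must show that Algorithm 2, and Lines 5 and 7 of Algorithm 1, can be carried out without subtraction. Put $\tau=2^{-h}$.

**Lemma 4** *With $O(Lh)$ gates and no vanishing divisor, all $b_j$ and $z_j$ are soft bits with values strictly between $0$ and $1$, and*
$$|\nu(b_j)(2z_{j-1}-1)|\preceq\tau.\tag{4}$$

*Proof.* Each repetition in Line 3 lowers both $u$ and $v$ by $uv/(u+v)$ and keeps them positive. Hence $u-v=2z_{j-1}-1$ throughout, and $y=u+v$ is a soft bit. The new product is $(uv)^2/(u+v)^2\preceq uv/2$, since $2uv\preceq(u+v)^2$. At the end, therefore,
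$$\Big(\frac{uv}{u+v}\Big)^2\preceq uv\preceq\tau^2,$$
so $uv/(u+v)\preceq\tau$. Multiplying by $|(u-v)/(u+v)|\preceq1$ gives Eq. 4. Finally, $2z_{j-1}-1=y(2b_j-1)$ implies
$$z_j=(1-y)(1-b_j)+yb_j,\qquad1-z_j=(1-y)b_j+y(1-b_j).\qquad∎$$

By Line 5 of Algorithm 2,
$$z_0=\sum_{g\le j}2^{-g}b_g+2^{-j}z_j\qquad(0\le j\le L).\tag{5}$$
The digits are continuous functions of $p$, so they cannot always be nearly Boolean. The next lemma shows, inside the circuit, that two shifts cannot fail on the same coordinate.

**Lemma 5** *Let $b,b'$ be the digits of one coordinate in copies $\kappa>\kappa'$. Put $\Lambda=(K+1)2^{L+1}$ and $\tau'=L^2(2L\Lambda)^{2L}\tau$. With $\mathrm{poly}(L)$ further gates, $E(b)E(b')\preceq\tau'$.*

*Proof.* Fix $j,l\le L$ and put $\pi_{jl}=\nu(b_j)\nu(b'_l)$. Consider the numerals
$$A=\sum_{g<j}2^{L-g}b_g+2^{L-j},\qquad A'=\sum_{g<l}2^{L-g}b'_g+2^{L-l},$$
with positions $0,\dots,L-1$. Put $D=A'-A$ and $\theta=2^L(z_0-z'_0)=(\kappa-\kappa')/(K+1)$. By Eq. 5,
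$$D+\theta=2^{L-j}(2z_{j-1}-1)-2^{L-l}(2z'_{l-1}-1),$$
so Eq. 4 gives $|\pi_{jl}(D+\theta)|\preceq2^L\tau$.

Let $\sigma$ be the sign of $D$. Both $\theta$ and $1-\theta$ are at least $1/(K+1)$. By Eq. 3,
$$(1-2\sigma)(D+\theta)=(1-\sigma)D-\sigma(D+1)+(1-\sigma)\theta+\sigma(1-\theta)\succeq\frac1{K+1}-2^{L+1}\nu(\sigma).$$
Multiplying by $\pi_{jl}$ and using $|1-2\sigma|\preceq1$ gives $\pi_{jl}\preceq\Lambda(\tau+\pi_{jl}\nu(\sigma))$. Lemma 3 gives $\nu(\sigma)\preceq\sum_{g<j}\nu(b_g)+\sum_{g<l}\nu(b'_g)$. Since $\nu(a)\preceq1$ for soft bits,
$$\pi_{jl}\preceq\Lambda\Big(\tau+\sum_{g<j}\pi_{gl}+\sum_{g<l}\pi_{jg}\Big).$$
There are fewer than $2L$ terms in the parentheses. Induction on $j+l$ yields $\pi_{jl}\preceq(2L\Lambda)^{j+l}\tau$, and we sum over $j,l$. ∎

*Proof of Proposition 1.* Let $\hat p^\kappa$ be the point with digits $b^\kappa$. The shift moves each coordinate by at most $2^{-L}$, so Eq. 5 gives $|p_i-\hat p_i^\kappa|\preceq2^{1-L}$. By Lemma 1, $F(p)+\varepsilon\succeq F(\hat p^\kappa)$. The given circuit, evaluated at $b^\kappa$, yields $F(\hat p^\kappa)\succeq-CE_\kappa$. This implements Line 5.

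For Line 7, note that $E_\kappa>0$ on the cube by Lemma 4. Put
$$r_{i\kappa}=\frac{\sum_j\nu(b_{ij}^\kappa)}{E_\kappa},\qquad T_i=\sum_\kappa r_{i\kappa},\qquad U_i=\sum_{\kappa\ne\kappa'}r_{i\kappa}r_{i\kappa'}.$$
As $\sum_ir_{i\kappa}=1$, the $r_{i\kappa}$ are soft bits and $\sum_iT_i=K$. Hence $T_i^2\preceq T_i+U_i$. Also
$$T_i^2-2T_i+4=\frac{T_i^3+8}{T_i+2}\succeq0,$$
so $U_i\succeq T_i-4$. Lemma 5 gives $U_i\preceq\tau'H^2$. Summing over $i$,
$$1=K-4n\preceq\sum_iU_i\preceq n\tau'H^2.$$
Thus $H\succeq(n\tau')^{-1/2}$. Some $h=\mathrm{poly}(m,L,\log C)$ makes this constant at least $CK/\varepsilon$, which implements Line 7. All divisors used are positive on the cube. ∎

### 3.2 Incorporating certificates

The constant in a certificate may be doubly exponential, while Proposition 1 pays for its logarithm. Division closes this gap.

**Lemma 6** *If a polynomial $F$ has a signed circuit of cost $m$ and a certificate of size $t$, then $F+2^{4m+7}E$ has a regular positive circuit of size $\mathrm{poly}(m,t)$.*

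*Proof.* Suppose a regular positive circuit computes $F+CE$, with $C\ge1$. Substitute into it
$$p_i'=p_i^2(1+2(1-p_i)),\qquad1-p_i'=(1-p_i)^2(1+2p_i).$$
Then $E(p')\preceq9E^2$. Also $p_i'-p_i=\nu(p_i)(2p_i-1)$, so $|p_i'-p_i|\preceq E$. With $\mu=3\sqrt C$, Lemma 1 gives
$$F\succeq-\mu^2E^2-4^mE\qquad\text{and}\qquad F\succeq-2^m.$$
Add $\mu E$ times the second relation to the first, and divide by $1+\mu E$. This yields
$$F\succeq-(\mu+4^m+2^m\mu)E\succeq-7\cdot4^m\sqrt C\,E.$$
The old circuit was used once, and $O(m)$ gates were added. If $C=49\cdot16^mu$, the step replaces $u$ by $\sqrt u$. We start with $u=2^{2^t}$ and take $t$ steps. ∎

*Proof of Theorem 1(a).* Let $L=k+3m+6$, and work in the variables $b$. We round $\hat p$ by the method of conditional expectations. Given soft bits $x_1,\dots,x_{i-1}$, put
$$\Delta_i=F(x_{<i},1,\hat p_{>i})-F(x_{<i},0,\hat p_{>i}).$$
Let $D_i$ be the same expression with $\hat F$ in place of $F$, and let $x_i$ be the sign of $D_i$. We use one $\ell=\mathrm{poly}(m,L)$ for all $i$. Lemma 1 gives $|\Delta_i-D_i|\preceq4^m2^{1-L}$, and Eq. 3 gives
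$$(\hat p_i-x_i)D_i=\hat p_i(1-x_i)D_i-(1-\hat p_i)x_iD_i\succeq-2^\ell\nu(x_i).$$
Since $F$ is multi-affine,
$$F(\hat p)-F(x)=\sum_i(\hat p_i-x_i)\Delta_i\succeq-2^{-k-1}-2^\ell E(x).$$
By Lemma 6, $F(x)\succeq-2^{4m+7}E(x)$. The $x_i$ are wires of one softly evaluated Boolean circuit of polynomial size, so $E(x)\preceq2^{\mathrm{poly}(m,k)}E(b)$ by Lemma 2.

Thus $F+2^{-k-1}$, which has cost $m+1$, satisfies the hypothesis of Proposition 1 with $\log C=\mathrm{poly}(m,k)$. The additive term of that proposition is at most $2^{-k-1}$, and adding a constant gives $F+2^{-k}$. ∎

### 3.3 Complexity of inference

We now show that both requirements of the procedure are necessary.

*Proof of Theorem 1(b).* Replacing $F$ by $F+2^{-k-1}$, we may assume that $c=F(\frac12,\dots,\frac12)$ lies in $[2^{-k-1},2^{k+1}]$, and seek a certificate for $F+2^{-k-1}$. Remove the zero gates, and divide each node by its value at $(\frac12,\dots,\frac12)$. The resulting circuit computes $F/c$ from $2p_i$, $2(1-p_i)$ and $1$, by convex combinations, products and quotients.

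*The signed circuit.* Following Strassen (1973) [16], expand every gate as a power series in $y_i=2p_i-1$. All constant terms are one. The homogeneous parts of degrees $d=1,\dots,n$ satisfy
$$(fg)_d=f_d+g_d+\sum_{0<j<d}f_jg_{d-j},\qquad(f/g)_d=f_d-g_d-\sum_{0<j<d}(f/g)_jg_{d-j}.$$
This takes $O(tn^2)$ gates, starting from $0$ and $\pm y_i$, whose majorants are at most $6$. Each gate adds or subtracts parts of equal degree, multiplies by a constant in $[0,1]$, or multiplies two parts of positive degree. By induction the $j$th gate, if its degree is $d$, has majorant at most $8^{(j+1)d}$. Since $\deg F\le n$, summing the parts and multiplying by $c$ gives a signed circuit for $F$ of cost $m=\mathrm{poly}(n,t,k)$.

*The certificate.* Put $L=2m+k+2$, $\delta=2^{-L}$, $\eta=4^m\delta$, and $p_i'=\delta+(1-2\delta)p_i$. Evaluate the normalized circuit at $p'$, keeping a numerator and a denominator for each gate. Each new numerator or denominator is a product of two earlier ones, or a convex combination of two such products. The leaves $a$ satisfy $\delta\preceq a\preceq2$. We obtain monotone circuits $P,Q$ of size $O(n+t)$ with
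$$F(p')Q=cP,\qquad P\succeq\delta^{2^t},\qquad Q\preceq2^{2^t}.$$

Let $D=\hat F(p)+\eta$, where each $p_i$ is read as a one-digit numeral, and let $\sigma$ be its sign. Lemma 1 gives $F(p')\preceq D\preceq F(p)+2\eta$. By Eq. 3,
$$c\,\delta^{2^t}\sigma\preceq\sigma F(p')Q\preceq\sigma DQ\preceq2^\ell\,2^{2^t}\nu(\sigma).$$
Lemma 2 now gives $\sigma\preceq CE$ with $\log\log C\le\mathrm{poly}(n,t,k)$. Hence
$$F+2^{-k-1}=F+2\eta\succeq D\succeq-2^\ell\sigma\succeq-2^\ell CE.$$
This derivation divides only by constants, so it is a certificate. ∎

#### 3.3.1 Completeness of two-context models

Given a CNF formula $\varphi$, introduce one variable for each occurrence of a literal, meaning that the occurrence is selected. Let $s_1$ state that every clause has a selected occurrence. Let $s_2$ state that, for every variable of $\varphi$, either none of its positive occurrences is selected or none of its negative occurrences is. Both formulas are read-once, and they have a common instance exactly when $\varphi$ is satisfiable. We denote the polynomial in Eq. 1 by $F_\varphi$.

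*Proof of Theorem 2.* Example 1 shows that (i) implies (ii).

Assume (ii), and let $\varphi$ be unsatisfiable. By Theorem 1(b) there is a certificate of polynomial size for
$$F_\varphi+\tfrac16=\tfrac23\big((1-\tilde s_1)+(1-\tilde s_2)\big)-\tfrac16.$$
Substitute $p_i$ for each of the $\alpha_i$ positive occurrences of the $i$th variable, and $1-p_i$ for each of its $\beta_i$ negative occurrences. The polynomial $E$ of the certificate becomes $\sum_i(\alpha_i+\beta_i)\nu(p_i)$. Soft bits satisfy $1-ab\preceq(1-a)+(1-b)$, and therefore
$$1-\tilde s_1\preceq v_\varphi,\qquad1-\tilde s_2\preceq\sum_i\big(1-(1-p_i)^{\alpha_i}\big)\big(1-p_i^{\beta_i}\big)\preceq\sum_i\alpha_i\beta_i\nu(p_i).$$
We get $1\preceq4v_\varphi+CE$ without division, with $\log\log C$ polynomial. This proves (iii).

Assume (iii), and let $F$ be as in (i). Put $L=3m+10$, $G=F-2^{-m-1}$ and $D=\hat F(\hat p)-3\cdot2^{-m-2}$. By Lemma 1, $|F(\hat p)-\hat F(\hat p)|\preceq2^{-m-10}$. So $G(\hat p)\succeq D$, and $D>0$ for every Boolean $b$.

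The Boolean circuit for the sign $\sigma$ of $D$ thus always outputs zero. Its defining clauses, together with the unit clause $\sigma$, form an unsatisfiable formula of polynomial size. Take a short refutation, and substitute the soft value of each wire for the corresponding variable. By Eq. 2,
$$1\preceq C\Big(1-\sigma+3\sum_{\text{wires }z}\nu(z)\Big).$$
Multiplying by $\sigma$ and applying Lemma 2 gives $\sigma\preceq C'E(b)$, with $\log\log C'$ polynomial. Therefore
$$G(\hat p)\succeq D\succeq-2^\ell\sigma\succeq-2^\ell C'E(b).$$
This is a certificate for the polynomial $b\mapsto G(\hat p)$, which has cost $\mathrm{poly}(m)$. Apply Lemma 6 to that polynomial, and then Proposition 1 to $G$, which has cost $m+1$. We obtain a positive circuit of polynomial size for $G+2^{-m-6}$, and adding a constant gives $F$. ∎

*Proof of Corollary 1.* The first two claims follow the usual verification of algebraic proofs by identity testing [7]. If $\varphi$ is satisfiable, then $F_\varphi=-1/3$ at a vertex of the cube, so $F_\varphi$ has no positive circuit. Under (ii), therefore, $\varphi$ is unsatisfiable exactly when $F_\varphi$ has a positive circuit of a fixed polynomial size. We guess such a circuit, with strictly positive constants, and write its output as a ratio $P/Q$ of monotone circuits. It remains to test the identity $F_\varphi Q-P=0$.

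Heintz & Schnorr (1980) [9] show that there is a list of $\mathrm{poly}(n,t)$ integer points, of $\mathrm{poly}(n,t)$ bits each, with the following property. Every nonzero polynomial in $n$ variables computed by a division-free circuit of size $t$, with arbitrary complex constants, is nonzero at some point of the list. With this list as advice, the existence of the wiring, the constants and the gate values at these points is an existential sentence over the reals. Hence $\mathrm{coNP}\subseteq\exists\mathbb R/\mathrm{poly}$.

For rational constants of polynomial length, the identity can be tested in randomized polynomial time [12]. Then $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [2].

For the last claim we use that Extended Frege is polynomially equivalent to extended resolution [3]. Take an extended resolution refutation of $\varphi$ of size $t$, with extension variables introduced by defining clauses, and evaluate these variables softly. A resolution step on $z$ satisfies
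$$f_{A\vee B}=(1-z)f_{A\vee B}+zf_{A\vee B}\preceq f_{A\vee z}+f_{B\vee\neg z}.$$
The polynomial of the empty clause is $1$. By Eq. 2 and Lemma 2 we get $1\preceq2^{O(t)}(v_\varphi+E)$, with polynomially many gates and no division. So (iii) holds if Extended Frege is polynomially bounded. ∎

### 3.4 Benefits for conjunctive structures

A read-once formula has a decision graph of linear size, so the obstacle of Theorem 2 appears in a product of two decision graphs. It does not appear for the elements of full tables, log-linear models, positive models and decision trees, which are conjunctions of literals. For these structures, a signed circuit that works for all parameter values supplies its own certificate.

**Corollary 2** *Let $S$ consist of conjunctions of literals. Suppose that its evidence polynomial, as a polynomial in both $\gamma$ and $p$, has a signed circuit of cost $m$. Then for any parameters in $[2^{-k},2^k]$, the evidence polynomial has a regular positive circuit of size $\mathrm{poly}(m,k)$.*

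*Proof.* We may discard contradictory elements and repeated literals. Let $F_j$ be the evidence polynomial with all parameters after the $j$th set to one. It has cost at most $m'=m(k+1)$, and $F_0=1$. For the $j$th element $s$,
$$F_j=F_{j-1}+(\gamma_s-1)\,\tilde s\cdot F_{j-1}|_s,$$
where $|_s$ substitutes the values required by $s$. Let $\eta$ be the sum of $1-a$ over the factors $a$ of $\tilde s$. Then $\tilde s\eta\preceq E$, and Lemma 1 gives $|\tilde s\,(F_{j-1}|_s-F_{j-1})|\preceq4^{m'}E$. Hence
$$F_j\succeq(1-\tilde s+\gamma_s\tilde s)F_{j-1}-2^k4^{m'}E.$$
Since $2^{-k}\preceq1-\tilde s+\gamma_s\tilde s\preceq2^k$, induction yields $F_j\succeq2^{-kj}-j2^{kj}4^{m'}E$. For $j=|S|\le m$ this is a certificate for $F-2^{-k|S|}$, and Theorem 1(a) gives a circuit for $F$ itself. ∎

**Example 2** *Consider $M$ diseases, each following a binary Markov chain for $T$ steps. At step $j$ a noisy finding reports whether any disease is present. Up to a constant factor it contributes $1+(\gamma_j-1)s_j$, where the conjunction $s_j$ states that all diseases are absent at that step. The tree-width is at least $M-1$. Expand these factors as Quickscore does. Between two consecutive chosen steps the chains are independent, so a recursion over the last chosen step gives a signed circuit of cost $\mathrm{poly}(M,T)$. Its terms have both signs when $\gamma_j<1$. By Corollary 2, for parameters in $[2^{-k},2^k]$ the same inference can be carried out exactly with $\mathrm{poly}(M,T,k)$ sums, products and quotients of nonnegative numbers.*
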